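\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{indentfirst}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Copy}{\mathsf{Copy}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{\bf Action model equivalence is EXPTIME-complete and minimization of action models is NEXPTIME-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
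Action models describe changes of information, and two of them are equivalent if they update every Kripke model to bisimilar results. Li (2022) gave an iteration algorithm for the equivalence, and showed that minimizing the number of events under the equivalence is PSPACE-hard and computable. We determine the complexity of both problems, for finite action models with preconditions in the basic modal language and over the class of all Kripke models.

The equivalence problem is EXPTIME-complete. It is already hard for ten events, one label and preconditions of depth one.

Deciding whether an action model is equivalent to one with at most $K$ events is NEXPTIME-complete. For fixed $K$, the problem is PSPACE-complete if $K\in\{1,2\}$ and NEXPTIME-complete if $K\ge3$, in the latter case already for inputs with $K+1$ events. For every fixed $\varepsilon>0$, approximating the least number of events within the factor $n^{1-\varepsilon}$, where $n$ is the input size, is NEXPTIME-hard. Finally, the least number of events can always be attained with preconditions of single exponential length, and it can always be attained with polynomially many distinct subformulas iff $\mathrm{NEXPTIME}\subseteq\mathrm{P/poly}$.
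\end{abstract}

\section{Introduction}

An action model \cite{BMS} is a graph of events with modal preconditions, which acts on Kripke models by the product update. Bisimilar action models have the same effect, but the converse fails. Van Eijck, Ruan and Sadzik \cite{ERS} characterized the equivalence of effects by the parametrized action emulation, which amounts to a bisimulation test on one canonical Kripke model. Sietsma and van Eijck \cite{SE} recast the test as an emulation between canonical action models. These results give an exponential time decision procedure. Li \cite{Li} unified the known emulations as the generalized action emulation, derived an iteration algorithm parametrized by a formula set, and constructed a formula set intended to speed it up. The complexity of model checking and satisfiability with action models is known \cite{AuS}, but we know of no matching lower bound for the equivalence. We prove that the equivalence is EXPTIME-complete (Theorem \ref{ThmExp}). Hence no choice of the formula set leads to a running time $2^{n^{o(1)}}$.

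The main subject of this paper is the least number $\mu(\cA)$ of events in an action model equivalent to $\cA$. To our knowledge, the best earlier results are those of \cite[Sections 6 and 7]{Li}. There it is shown that deciding $\mu(\cA)\le K$ is PSPACE-hard, and that $\mu(\cA)$ is computable by a search over canonical formulas. The number of these formulas is a tower of exponentials whose height grows with the modal depth. We improve both bounds until they meet.
\begin{enumerate}
\item The minimum is attained by preconditions which are disjunctions of atoms of $\cA$, so the problem is in NEXPTIME (Theorem \ref{ThmAtoms} and Corollary \ref{CorUpper}).
\item For $K=1$ and $K=2$ the problem is PSPACE-complete (Theorem \ref{ThmTwo}). For each fixed $K\ge3$ it is NEXPTIME-complete, even with one label, depth one and $K+1$ input events (Theorem \ref{ThmMain}).
\item For each fixed $0<\varepsilon<1/2$, it is NEXPTIME-hard to distinguish $\mu(\cA)\le\|\cA\|^{\varepsilon}$ from $\mu(\cA)\ge\|\cA\|^{1-\varepsilon}$, where $\|\cA\|$ is the input size (Theorem \ref{ThmGap}). This is essentially optimal because $1\le\mu(\cA)\le\|\cA\|$.
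\item The closing discussion of \cite{Li} observes that removing events may complicate the preconditions. We show that a polynomial bound on their number of distinct subformulas holds iff $\mathrm{NEXPTIME}\subseteq\mathrm{P/poly}$ (Theorem \ref{ThmSize}).
\end{enumerate}

Several tools are borrowed. The parity gadget of Section \ref{SecEq} adapts the proof that bisimilarity is P-hard \cite{BGS}. Lemma \ref{LemClauses} is a version over atoms of the covering conditions in \cite[Theorem 6]{Li}. Section \ref{SecGap} uses the graph test of Samorodnitsky and Trevisan \cite{ST}, its analysis by H{\aa}stad and Wigderson \cite{HW}, and H{\aa}stad's decoding of long codes \cite{Has}. The passage from one correct proof to a covering family of proofs follows ideas of Feige and Kilian \cite{FK} and Khot \cite{Khot}. What links these tools to action models is Lemma \ref{LemCover}. It shows that a few events can describe exponentially many partial Boolean assignments, in such a way that minimization becomes the problem of covering them by total assignments.

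Section \ref{SecPre} collects the definitions, and Section \ref{SecEq} treats the equivalence. Sections \ref{SecAtoms} and \ref{SecTwo} give the algorithms for minimization, and Sections \ref{SecHard} and \ref{SecGap} give the NEXPTIME lower bounds. Section \ref{SecSize} concerns the size of preconditions, and Section \ref{SecConc} concludes.

\section{Preliminary definitions and results}\label{SecPre}

\begin{definition}[modal language, Kripke model]
Fix a finite nonempty label set $A$ and a countably infinite proposition set $\mathcal P$. Formulas are given by $\phi::=\top\mid p\mid\lnot\phi\mid\phi\lor\phi\mid\lozenge_a\phi$, with the usual abbreviations. The depth of a formula is its nesting depth of modalities. A Kripke model $\mathcal M$ has a set of worlds, a valuation, an arbitrary binary relation $\to_a$ for each $a\in A$, and a set of actual worlds. Truth at a world, $\cM\vDash_w\phi$, is defined as usual.
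\end{definition}

\begin{definition}[action model, update]
A frame consists of a finite nonempty event set $E$, relations $\to_a$ on $E$ for $a\in A$, and a set $E_0\subseteq E$ of actual events. An action model $\cA$ is a frame $(E^\cA,\to^\cA,E_0^\cA)$ with a formula $\Pre^\cA(x)$ for each event $x$. Its size $\|\cA\|$ is the length of a string listing these data. For a world $w$ of a Kripke model $\cM$, put
\begin{align*}
E^\cA(w)\coloneqq\{x\in E^\cA\mid\cM\vDash_w\Pre^\cA(x)\},\qquad
N_a^\cA(x,w)\coloneqq\{x'\in E^\cA(w)\mid x\to_ax'\}.
\end{align*}
The events in $E^\cA(w)$ are called executable at $w$. The worlds of $\cM\otimes\cA$ are the pairs $(w,x)$ with $x\in E^\cA(w)$. Such a pair has the valuation of $w$, and is actual iff $w$ and $x$ are. Moreover, $(w,x)\to_a(v,x')$ iff $w\to_av$ and $x\to_ax'$.
\end{definition}

\begin{definition}[action equivalence]
We write $\cA\equiv\cB$ if, for every Kripke model $\cM$, some bisimulation between $\cM\otimes\cA$ and $\cM\otimes\cB$ links each actual world of either model to an actual world of the other. Put $\mu(\cA)\coloneqq\min\{|E^\cB|\mid\cB\equiv\cA\}$.
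\end{definition}

\begin{problem}\label{PbEq}
Given $\cA$ and $\cB$, decide whether $\cA\equiv\cB$.
\end{problem}

\begin{problem}[Problem 3 in \cite{Li}]\label{PbMin}
Given $\cA$ and an integer $K\ge1$, decide whether $\mu(\cA)\le K$.
\end{problem}

Hardness always refers to polynomial time many-one reductions. We write $[n]$ for $\{1,\dots,n\}$.

\begin{definition}[emulation over a Kripke model]
An emulation between $\cA$ and $\cB$ over $\cM$ is a family of relations $Z_w\subseteq E^\cA(w)\times E^\cB(w)$ such that $Z_w(x,y)$ and $w\to_av$ imply the following.
\begin{description}
\item[Zig] For each $x'\in N_a^\cA(x,v)$ there is $y'\in N_a^\cB(y,v)$ with $Z_v(x',y')$.
\item[Zag] For each $y'\in N_a^\cB(y,v)$ there is $x'\in N_a^\cA(x,v)$ with $Z_v(x',y')$.
\end{description}
It is total if the following hold at every world $w$.
\begin{description}
\item[Zig0] For each $x\in E_0^\cA\cap E^\cA(w)$ there is $y\in E_0^\cB$ with $Z_w(x,y)$.
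\item[Zag0] For each $y\in E_0^\cB\cap E^\cB(w)$ there is $x\in E_0^\cA$ with $Z_w(x,y)$.
\end{description}
\end{definition}

Emulations are closed under union, converse and composition. Hence there is a greatest one, and the greatest emulation between $\cA$ and itself consists of equivalence relations. Over a finite Kripke model the greatest emulation is computed in polynomial time, by starting from all pairs and deleting those which violate Zig or Zag. We shall often use that
\begin{align}\label{EqNonempty}
Z_w(x,y)\text{ and }w\to_av\quad\Longrightarrow\quad\bigl(N_a^\cA(x,v)\ne\emptyset\iff N_a^\cB(y,v)\ne\emptyset\bigr).
\end{align}

\begin{definition}[atom, canonical Kripke model]
Let $\Sigma$ be a finite formula set closed under subformulas. The type of a world $w$ is the set $\tp(w)$ of formulas of $\Sigma$ true at $w$. An atom is a set $s\subseteq\Sigma$ which is the type of a world in some Kripke model. Put $\widehat s\coloneqq\bigwedge s\land\bigwedge_{\phi\in\Sigma\setminus s}\lnot\phi$. The worlds of $\cM_\Sigma$ are the atoms, all of them actual. The valuation of $s$ is $s\cap\mathcal P$, and $s\to_at$ iff $\phi\in t$ implies $\lozenge_a\phi\in s$ for all $\lozenge_a\phi\in\Sigma$. An action model is over $\Sigma$ if its preconditions are Boolean combinations of formulas of $\Sigma$.
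\end{definition}

In every Kripke model, $w\to_av$ implies $\tp(w)\to_a\tp(v)$. By the usual induction on formulas, $\tp(s)=s$ in $\cM_\Sigma$. Modal satisfiability is PSPACE-complete, and is hard already for one label \cite{Lad,HM}. So atoms are recognized in polynomial space, and $\cM_\Sigma$ is computed in exponential time.

The next result is essentially the characterization in \cite{ERS,SE}. We include its short proof.

\begin{proposition}\label{ProCan}
Let $\cA$ and $\cB$ be over $\Sigma$. The following are equivalent.
\begin{enumerate}
\item $\cA\equiv\cB$.
\item There is a total emulation between $\cA$ and $\cB$ over $\cM_\Sigma$.
\item There is a total emulation between $\cA$ and $\cB$ over every Kripke model.
\end{enumerate}
In particular, 1 and 3 are equivalent for all action models.
\end{proposition}
\begin{proof}
Assume 1. For each atom $s$, make a fresh proposition true at $s$ only. This does not change the executable events. A bisimulation between the two updates of the resulting model only links pairs with the same first coordinate, and hence gives 2. Assume 2, with emulation $Z$. In any Kripke model, $w$ and $\tp(w)$ have the same executable events, and $\tp$ preserves arrows. Thus $(Z_{\tp(w)})_w$ gives 3. Finally, if $Z$ is a total emulation over $\cM$, then $\{((w,x),(w,y))\mid Z_w(x,y)\}$ is the bisimulation required in 1.
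\end{proof}

All our lower bounds use a single label $a$, and we then write $\square$ and $\lozenge$ for $\square_a$ and $\lozenge_a$. The constructed models have no arrows with other labels. Given a block $\bar p=(p_1,\dots,p_n)$ of propositions, any block $\bar r$ of the same length, and a propositional formula $\psi$, put
\begin{align*}
\Copy(\psi,\bar r)\coloneqq\bigwedge_{i=1}^n\Bigl(\bigl(r_i\to\square(\psi\to p_i)\bigr)\land\bigl(\lnot r_i\to\square(\psi\to\lnot p_i)\bigr)\Bigr).
\end{align*}
This formula has depth one. It says that, at every successor satisfying $\psi$, the value of $\bar p$ is the present value of $\bar r$.

\section{The complexity of determining the action model equivalence}\label{SecEq}

\begin{definition}[succinct path system, after \cite{Cook}]
A succinct path system consists of propositional formulas $\mathsf{Ax}(\bar p)$ and $\mathsf{Rule}(\bar p,\bar p^0,\bar p^1)$ over blocks of length $n$, such that $\mathsf{Ax}\land\mathsf{Rule}$ is unsatisfiable, together with a goal $c^*\in\{0,1\}^n$. The derivable strings form the least set which contains every $c$ with $\mathsf{Ax}(c)$, and which contains $c$ whenever it contains $c_0,c_1$ with $\mathsf{Rule}(c,c_0,c_1)$.
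\end{definition}

Deciding whether the goal is derivable is EXPTIME-hard. Indeed, every language in EXPTIME is accepted by an alternating polynomial space machine in which non-halting configurations have two successors \cite{CKS}. Let $\mathsf{Ax}$ describe the accepting halting configurations. Let $\mathsf{Rule}(c,c_0,c_1)$ say that either $c$ is universal with successors $c_0,c_1$, or $c$ is existential and $c_0=c_1$ is a successor. These are local conditions, so they have polynomial size formulas. The initial configuration is derivable iff the machine accepts.

\begin{theorem}\label{ThmExp}
Problem \ref{PbEq} is EXPTIME-complete. It is EXPTIME-hard for action models with one label, ten events, one actual event and preconditions of depth one.
\end{theorem}
\begin{proof}
For the known upper bound, let $\Sigma$ consist of the subformulas of all preconditions. Compute the greatest emulation over $\cM_\Sigma$ and test whether it is total.

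For the lower bound, take a succinct path system and a fresh proposition $r$. Let $\mathsf{side}_0\coloneqq\lnot r$ and $\mathsf{side}_1\coloneqq r$, and let $\mathsf{side}_2$ say that $\bar p=c^*$. Put
\begin{align*}
\mathsf{step}\coloneqq\mathsf{Rule}(\bar p,\bar p^0,\bar p^1)\land\Copy(\mathsf{side}_0,\bar p^0)\land\Copy(\mathsf{side}_1,\bar p^1).
\end{align*}
The events are $x_{d,i}$ for $d\in\{0,1,2\}$ and $i\in\{0,1\}$, and $y_{\mathbf i}$ for $\mathbf i=(i_0,i_1)\in\{0,1\}^2$. Their preconditions are
\begin{align*}
\Pre(x_{d,i})\coloneqq\mathsf{side}_d\land\Copy(\top,\bar p),\qquad
\Pre(y_{00})\coloneqq\mathsf{step}\lor\mathsf{Ax}(\bar p),\qquad
\Pre(y_{\mathbf i})\coloneqq\mathsf{step}\quad(\mathbf i\ne00).
\end{align*}
The arrows are $x_{d,i}\to y_{\mathbf i}$ whenever $i_0\oplus i_1=i$, and $y_{\mathbf i}\to x_{e,i_e}$ for $e\in\{0,1\}$. Let $\cA_i$ be this model with $x_{2,i}$ as its only actual event. We show that $\cA_0\equiv\cA_1$ iff $c^*$ is not derivable. This suffices, since EXPTIME is closed under complement. Write $c(w),c_0(w),c_1(w)$ for the values of $\bar p,\bar p^0,\bar p^1$ at $w$.

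Suppose that $c^*$ is not derivable, and take any Kripke model. Let $Z_w$ consist of the following pairs of events executable at $w$:
\begin{enumerate}
\item[(i)] all identical pairs;
\item[(ii)] $(x_{d,i},x_{d,1-i})$, if $c(w)$ is not derivable;
\item[(iii)] $(y_{\mathbf i},y_{\mathbf j})$, if $\mathsf{step}$ holds at $w$ and $i_e=j_e$ for every $e$ such that $c_e(w)$ is derivable.
\end{enumerate}
\begin{description}
\item[Zig] Let $w\to v$. Pairs of kind (i) are trivial. For a pair of kind (ii), let $y_{\mathbf i}\in N_a(x_{d,i},v)$. The string $c(v)=c(w)$ is not derivable, so $\mathsf{Ax}$ fails at $v$ and $\mathsf{step}$ holds there. Hence some $c_e(v)$ is not derivable. Flipping coordinate $e$ of $\mathbf i$ gives $y_{\mathbf j}\in N_a(x_{d,1-i},v)$ with $Z_v(y_{\mathbf i},y_{\mathbf j})$.

For a pair of kind (iii), let $x_{e,i_e}\in N_a(y_{\mathbf i},v)$. Then $c(v)=c_e(w)$ and $x_{e,j_e}\in N_a(y_{\mathbf j},v)$. Either $i_e=j_e$ or $c(v)$ is not derivable, so $Z_v(x_{e,i_e},x_{e,j_e})$.
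\item[Zag] This follows because each $Z_w$ is symmetric.
\item[Zig0, Zag0] The events $x_{2,0}$ and $x_{2,1}$ are executable at the same worlds. At these worlds $c(w)=c^*$, so (ii) applies.
\end{description}
Thus $\cA_0\equiv\cA_1$.

For the converse, let $c$ be derivable, and let $d\in\{0,1\}$, or $d=2$ and $c=c^*$. By induction on the derivation we build a finite tree model whose root $w$ satisfies $c(w)=c$ and $\Pre(x_{d,0})$, and over which no emulation relates $x_{d,0}$ and $x_{d,1}$ at $w$, in either order. The root satisfies $\mathsf{side}_d$ and has a single child $v$, with $c(v)=c$.

If $\mathsf{Ax}(c)$ holds, let $v$ be a leaf. Then $N_a(x_{d,0},v)=\{y_{00}\}$ and $N_a(x_{d,1},v)=\emptyset$, so \eqref{EqNonempty} applies. Otherwise $c$ is derived from $c_0$ and $c_1$. Put $c_e(v)=c_e$, and let the children of $v$ be the roots $w_e$ of the trees for $(c_e,e)$, where $e\in\{0,1\}$. Then $\mathsf{step}$ holds at $v$. An emulation relating $x_{d,0}$ and $x_{d,1}$ at $w$ relates some $y_{\mathbf i}$ and $y_{\mathbf j}$ of different parities at $v$. Choose $e$ with $i_e\ne j_e$. Since $N_a(y_{\mathbf i},w_e)=\{x_{e,i_e}\}$ and $N_a(y_{\mathbf j},w_e)=\{x_{e,j_e}\}$, the emulation relates these two events at $w_e$. Its restriction to the subtree contradicts the induction hypothesis.

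If $c^*$ is derivable, the tree for $(c^*,2)$ therefore has no total emulation, and $\cA_0\not\equiv\cA_1$.
\end{proof}

\begin{remark}
By the time hierarchy theorem, no algorithm solves Problem \ref{PbEq} in time $2^{n^{o(1)}}$ on inputs of size $n$. By \cite[Theorem 1]{Li}, the same holds for the existence of a generalized action emulation.
\end{remark}

\section{Minimize the event space over the atom set}\label{SecAtoms}

In this section and the next, $\Sigma$ is the set of subformulas of the preconditions of $\cA$. It does not depend on the competing model $\cB$, whose preconditions may have any depth and may use new propositions.

\begin{theorem}\label{ThmAtoms}
If $\cB\equiv\cA$, then there is $\cC\equiv\cA$ with the same frame as $\cB$, in which each precondition is a disjunction of formulas $\widehat s$ for atoms $s\subseteq\Sigma$. These preconditions have length $2^{O(\|\cA\|)}$.
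\end{theorem}
\begin{proof}
Evaluate the preconditions of $\cB$ in $\cM_\Sigma$, and put
\begin{align*}
\Pre^\cC(y)\coloneqq\bigvee\{\widehat s\mid\cM_\Sigma\vDash_s\Pre^\cB(y)\}.
\end{align*}
In $\cM_\Sigma$ the formula $\widehat s$ holds at $s$ only, so $E^\cC(s)=E^\cB(s)$ for all atoms $s$. By part 3 of Proposition \ref{ProCan}, there is a total emulation between $\cA$ and $\cB$ over $\cM_\Sigma$. It is also a total emulation between $\cA$ and $\cC$. Both of these models are over $\Sigma$, so part 2 gives $\cA\equiv\cC$. The length bound follows from $|\Sigma|\le\|\cA\|$.
\end{proof}

\begin{corollary}\label{CorUpper}
Problem \ref{PbMin} is in NEXPTIME. An equivalent action model with $\mu(\cA)$ events can be computed in exponential space.
\end{corollary}
\begin{proof}
We may assume $K\le|E^\cA|$. Guess a frame with at most $K$ events and a set of atoms for each event. These define a model $\cC$ as in Theorem \ref{ThmAtoms}. Test in exponential time whether the greatest emulation between $\cA$ and $\cC$ over $\cM_\Sigma$ is total. Running through all guesses, by increasing number of events, takes exponential space.
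\end{proof}

\section{Minimize the event space to at most two events}\label{SecTwo}

\begin{definition}
Let $(X_s)$, indexed by the atoms, be the least family of event sets such that $E_0^\cA\cap E^\cA(s)\subseteq X_s$, and $N_a^\cA(x,t)\subseteq X_t$ whenever $x\in X_s$ and $s\to_at$. Let $\sim_s$ be the restriction to $X_s$ of the greatest emulation between $\cA$ and itself over $\cM_\Sigma$.
\end{definition}

\begin{definition}
Let $(E,\to,E_0)$ be a frame. Take a Boolean variable $[s,x,y]$ for each atom $s$, each $x\in X_s$ and each $y\in E$. The clauses of the frame are the following, for all such $s,x,y$ and all arrows $s\to_at$.
\begin{enumerate}
\item[(C1)] $\bigvee_{y'\in E}[s,x,y']$.
\item[(C2)] For $x'\in X_s$: $[s,x,y]\to[s,x',y]$ if $x\sim_sx'$, and $[s,x,y]\to\lnot[s,x',y]$ otherwise.
\item[(C3)] For $x'\in N_a^\cA(x,t)$: $[s,x,y]\to\bigvee_{y':\,y\to_ay'}[t,x',y']$.
\item[(C4)] For $y\to_ay'$ and $x'\in X_t$ not $\sim_t$-equivalent to a member of $N_a^\cA(x,t)$: $[s,x,y]\to\lnot[t,x',y']$.
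\item[(C5)] If $x\in E_0^\cA$: $\bigvee_{y'\in E_0}[s,x,y']$.
\item[(C6)] If $y\in E_0$ and $x$ is not $\sim_s$-equivalent to a member of $E_0^\cA\cap X_s$: $\lnot[s,x,y]$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{LemClauses}
A frame is the frame of some $\cB\equiv\cA$ iff its clauses are satisfiable.
\end{lemma}
\begin{proof}
Let $\cB\equiv\cA$, and let $Z$ be the greatest emulation between $\cA$ and $\cB$ over $\cM_\Sigma$. It is total. Make $[s,x,y]$ true iff $Z_s(x,y)$. Clause (C1) follows from Zig0 and Zig by induction on the definition of $X_s$. Clause (C2) follows from closure under converse and composition. Clauses (C3) and (C5) are instances of Zig and Zig0. If $Z_s(x,y)$, $s\to_at$, $y\to_ay'$ and $Z_t(x',y')$, then Zag gives $x''\in N_a^\cA(x,t)$ with $Z_t(x'',y')$, and $x''\sim_tx'$ by (C2). This proves (C4). In the same way Zag0 proves (C6).

Conversely, take a satisfying assignment. Let $Z_s\coloneqq\{(x,y)\mid[s,x,y]\text{ is true}\}$, and let $\Pre^\cB(y)$ be the disjunction of all $\widehat s$ such that $Z_s(x,y)$ for some $x$.
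\begin{description}
\item[Zig, Zig0] These are (C3) and (C5).
\item[Zag] Let $Z_s(x,y)$, $s\to_at$ and $y'\in N_a^\cB(y,t)$. Then $Z_t(x',y')$ for some $x'$. By (C4), $x'\sim_tx''$ for some $x''\in N_a^\cA(x,t)$. By (C2), $Z_t(x'',y')$.
\item[Zag0] Argue in the same way with (C6) and (C2).
\end{description}
Both models are over $\Sigma$, so $\cB\equiv\cA$ by Proposition \ref{ProCan}.
\end{proof}

To use these clauses in polynomial space we need the relations $\sim_s$. The proof of Theorem \ref{ThmExp} suggests that they are hard to compute in general, but the case of two classes is easier.

\begin{lemma}\label{LemWidth}
In polynomial space one can decide whether every $\sim_s$ has at most two classes and, if so, compute $\sim_s$ from $s$.
\end{lemma}
\begin{proof}
Membership in $X_s$ is a reachability question in a graph whose nodes have polynomial size and whose arcs are recognized in polynomial space. By Savitch's theorem, such questions are in PSPACE.

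Let $s\to_at$, and let $R$ be an equivalence relation on $X_t$. Define its pullback $P_{s,a,t}(R)$ on $X_s$ by relating $x$ and $x'$ iff $N_a^\cA(x,t)$ and $N_a^\cA(x',t)$ meet the same $R$-classes. This is an equivalence relation, and it is monotone in $R$. A family of equivalence relations $R_s$ on $X_s$ is an emulation iff $R_s\subseteq P_{s,a,t}(R_t)$ for all arrows. Hence $\sim$ is the limit of the decreasing sequence
\begin{align}\label{EqRefine}
R_s^0\coloneqq X_s\times X_s,\qquad R_s^{i+1}\coloneqq R_s^i\cap\bigcap_{a,t:\,s\to_at}P_{s,a,t}(R_t^i).
\end{align}

Call a relation traceable at $s$ if it is obtained from some $X_t\times X_t$ by successive pullbacks along a path, possibly empty, from $s$ to $t$. This is again a reachability question, on pairs $(s,R)$. So the intersection $\approx_s$ of all relations traceable at $s$ is computable in polynomial space. By monotonicity, every traceable relation contains $\sim_s$, and thus ${\sim_s}\subseteq{\approx_s}$.

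Suppose that every $\sim_s$ has at most two classes. Then the only equivalence relations containing $\sim_s$ are $\sim_s$ and $X_s\times X_s$. So the intersection in \eqref{EqRefine} equals one of its terms. By induction every $R_s^i$ is traceable at $s$, and therefore ${\approx}={\sim}$.

Now test, in polynomial space, whether $\approx$ is an emulation with at most two classes at each atom. If it is, then ${\approx}\subseteq{\sim}$ and hence ${\approx}={\sim}$. If it is not, the previous paragraph shows that some $\sim_s$ has at least three classes.
\end{proof}

\begin{theorem}\label{ThmTwo}
For $K=1$ and for $K=2$, Problem \ref{PbMin} is PSPACE-complete.
\end{theorem}
\begin{proof}
If some $\sim_s$ has three or more classes, then (C1) and (C2) force at least three events, and we reject. Otherwise, by Lemma \ref{LemWidth}, the clauses of any frame with at most $K$ events are recognized in polynomial space. A clause (C3) with three literals is implied by the clause (C1) for $(t,x')$, and we delete it. All remaining clauses have at most two literals. Such a clause set is unsatisfiable iff it contains the empty clause, or some variable and its negation reach each other in the implication graph \cite{APT}. This is decided in polynomial space. We try all frames and apply Lemma \ref{LemClauses}.

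For hardness, let $\phi$ be a formula and $p_1,p_2,p_3$ be fresh. For $i\in[3]$, let $\cA$ have an actual event $x_i$ with precondition $\lozenge\phi$, a non-actual event $x_i'$ with precondition $p_i$, and the arrow $x_i\to x_i'$. If $\phi$ is unsatisfiable, then $\cA$ is equivalent to a single event with precondition $\bot$. Otherwise, take a world $w$ with three successors $v_1,v_2,v_3$ satisfying $\phi$, such that $p_i$ holds at $v_j$ iff $i=j$. For any $\cB\equiv\cA$, a total emulation relates each $x_i$ at $w$ to some $y_i$. By \eqref{EqNonempty}, $N_a^\cB(y_i,v_j)\neq\emptyset$ iff $i=j$. So the $y_i$ are distinct, and $\mu(\cA)\ge3$.
\end{proof}

\section{The complexity of the minimizing problem}\label{SecHard}

\begin{definition}[pattern system]
A pattern system $\cS$ has $q$ parts, an address length $\ell$, and an explicitly listed set $D\subseteq\{0,1\}^q$ of patterns, such that for each $j\in[q]$ some $b\in D$ has $b_j=1$. For each $b\in D$ it has a propositional formula $\Pi_b(\bar u^1,\dots,\bar u^q,\bar z)$, where the blocks $\bar u^j$ have length $\ell$.
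\begin{enumerate}
\item A cell is a pair $(j,u)\in[q]\times\{0,1\}^\ell$. A table is a map from cells to $\{0,1\}$.
\item A row is a tuple $(u_1,\dots,u_q;b)$ such that $\Pi_b(u_1,\dots,u_q,\bar z)$ is satisfiable. A table $F$ matches this row if $F(j,u_j)=b_j$ for all $j$.
\item A cover is a set of tables such that each row is matched by one of them. It is positive if each cell has value $1$ in one of them. The least size of a cover is $\cov(\cS)$.
\end{enumerate}
\end{definition}

Because of the auxiliary block $\bar z$, the Cook--Levin construction provides polynomial size formulas $\Pi_b$ for any set of rows recognized in nondeterministic polynomial time.

\begin{definition}\label{DefAS}
Take fresh propositions $r,e_1,\dots,e_q$ and a fresh block $\bar p$ of length $\ell$. Put
\begin{align*}
\mathsf{part}_j\coloneqq e_j\land\bigwedge_{i\ne j}\lnot e_i,\qquad
\mathsf{cell}_j\coloneqq\lnot r\land\square\bot\land\mathsf{part}_j,\qquad
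\mathsf{row}\coloneqq r\land\square\lnot r\land\bigwedge_{j=1}^q\Copy(\mathsf{part}_j,\bar u^j).
\end{align*}
The action model $\cA_\cS$ has event set $D$. All events are actual, the arrows are the loops $b\to b$, and
\begin{align*}
\Pre(b)\coloneqq(\mathsf{row}\land\Pi_b)\lor\bigvee_{j:\,b_j=1}\mathsf{cell}_j.
\end{align*}
\end{definition}

The model $\cA_\cS$ has depth one and is computed from $\cS$ in polynomial time.

\begin{lemma}\label{LemCover}
We have $\mu(\cA_\cS)\ge\cov(\cS)$. For every positive cover $\cF$ we have $\mu(\cA_\cS)\le|\cF|$. In particular, $\mu(\cA_\cS)\le\cov(\cS)+1$.
\end{lemma}
\begin{proof}
For the lower bound, build the following Kripke model. Each cell $(j,u)$ is a world without successors, at which $\mathsf{cell}_j$ holds and $\bar p=u$. Each row $(u_1,\dots,u_q;b)$ is a world at which $r$ and $\Pi_b$ hold and $\bar u^j=u_j$ for all $j$. Its successors are the $q$ cells $(j,u_j)$, so it satisfies $\mathsf{row}$. Let $\cB\equiv\cA_\cS$, with a total emulation $Z$ over this model. To each event $y$ of $\cB$ assign the table
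\begin{align}\label{EqTable}
F_y(j,u)=1\iff N_a^\cB(y,(j,u))\ne\emptyset.
\end{align}
At the row $(u_1,\dots,u_q;b)$ the actual event $b$ is executable, so $Z$ relates it to some $y$. The only successor of $b$ is $b$, which is executable at $(j,u_j)$ iff $b_j=1$. By \eqref{EqNonempty}, $F_y$ matches the row. Thus the tables $F_y$ form a cover.

For the upper bound, let $\cB$ have event set $\cF$, with all events actual and with the loops as its arrows. Reading each equation below as a propositional formula, put
\begin{align*}
\Pre^\cB(F)\coloneqq\bigvee_{b\in D}\Bigl(\mathsf{row}\land\Pi_b\land\bigwedge_{j=1}^q\bigl(F(j,\bar u^j)=b_j\bigr)\Bigr)\lor\bigvee_{j=1}^q\Bigl(\mathsf{cell}_j\land\bigl(F(j,\bar p)=1\bigr)\Bigr).
\end{align*}
Take any Kripke model, and let $u_j(w)$ be the value of $\bar u^j$ at $w$. If $r$ holds at $w$, let $Z_w$ relate executable events $b$ and $F$ iff $F(j,u_j(w))=b_j$ for all $j$. If $r$ fails at $w$, let $Z_w$ relate all executable events.
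\begin{description}
\item[Zig, Zag] Let $Z_w(b,F)$ and $w\to v$. Since $b$ is executable and $w$ has a successor, $\mathsf{row}$ holds at $w$. So $r$ fails at $v$, and it suffices to show that $b$ is executable at $v$ iff $F$ is. If no $\mathsf{cell}_j$ holds at $v$, neither is executable. Otherwise exactly one $\mathsf{cell}_j$ holds, and $\bar p=u_j(w)$ at $v$. Then $F$ is executable iff $F(j,u_j(w))=1$, iff $b_j=1$, iff $b$ is executable.
\item[Zig0, Zag0] Suppose that $r$ holds at $w$. If $b$ is executable, then $(u_1(w),\dots,u_q(w);b)$ is a row, and a table of $\cF$ matching it is executable and related to $b$. If $F$ is executable, then the pattern $b$ of a true disjunct is executable and related to $F$. Suppose that $r$ fails at $w$. If no $\mathsf{cell}_j$ holds, nothing is executable. Otherwise both models have an executable event, by the condition on $D$ and by the positivity of $\cF$.
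\end{description}
Hence $\cB\equiv\cA_\cS$. Finally, adding the constant table $1$ makes any cover positive.
\end{proof}

A succinct graph has as vertices a set of $n$-bit strings, and its vertex set and edge set are given by Boolean circuits. Deciding whether a succinct graph is $3$-colorable is NEXPTIME-complete \cite{PY}. Adding $K-3$ vertices adjacent to all other vertices extends this to $K$-colorability for each fixed $K\ge3$.

\begin{theorem}\label{ThmMain}
Problem \ref{PbMin} is NEXPTIME-complete. For each fixed $K\ge3$, it is NEXPTIME-hard for inputs with one label, $K+1$ events and preconditions of depth one, in which the arrows are exactly the loops.
\end{theorem}
\begin{proof}
The upper bound is Corollary \ref{CorUpper}. Let $G$ be a succinct graph. Using one more bit, regard its vertices as addresses and fix an address $*$ which is not a vertex. Take $q=K+1$ parts and $K+1$ patterns
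\begin{align*}
b^0\coloneqq(1,0,1,\dots,1),\qquad b^1\coloneqq(1,1,0,\dots,0),\qquad b^i\coloneqq\text{the unit vector with $1$ at position $i+1$}\quad(2\le i\le K).
\end{align*}
The rows of $\cS$ are $(v,\dots,v;b^i)$ for all vertices $v$ and all $i\in[K]$, and $(v,v',*,\dots,*;b^0)$ for all edges $(v,v')$. We show that $\mu(\cA_\cS)\le K$ iff $G$ is $K$-colorable.

Suppose that $\mu(\cA_\cS)\le K$. By Lemma \ref{LemCover}, there is a cover with at most $K$ tables. The $K$ rows of a vertex $v$ have the same addresses and different patterns. So there are exactly $K$ tables, and each matches exactly one of these rows. Let $c(v)$ be the table matching $(v,\dots,v;b^1)$. It is the only table with value $1$ at $(1,v)$, and it has value $1$ at $(2,v)$. The row of an edge $(v,v')$ must therefore be matched by $c(v)$. So $c(v)$ has value $0$ at $(2,v')$, and $c(v)\ne c(v')$. Thus $c$ is a proper coloring.

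Conversely, let $c$ be a proper coloring with values in $\mathbb Z_K$. For $k\in\mathbb Z_K$ and a vertex $v$, put $F_k(j,v)\coloneqq b_j^i$, where $i\in[K]$ is congruent to $k-c(v)+1$. Let $F_k$ be $1$ at all other cells. These tables match all vertex rows, and each cell has value $1$ in one of them. The row of an edge $(v,v')$ is matched by $F_{c(v)}$, because $c(v)\neq c(v')$ and $b_2^i=0$ for $2\le i\le K$. So they form a positive cover, and $\mu(\cA_\cS)\le K$ by Lemma \ref{LemCover}.
\end{proof}

\section{The complexity of approximate minimization}\label{SecGap}

We use the following standard form of the PCP theorem for NEXPTIME. It follows from $\mathrm{NEXPTIME}=\mathrm{PCP}(\mathrm{poly}(n),O(1))$ \cite{BFL,AS,ALMSS} (see also \cite[Chapter 11]{AB}) by passing to the clause--variable game and repeating it in parallel a constant number of times \cite{Raz}.

\begin{proposition}[succinct label cover]\label{ProLC}
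Let $L\in\mathrm{NEXPTIME}$ and $\eta>0$. There are finite sets $\Gamma,\Lambda$, a polynomial $p$ and a polynomial time algorithm with the following properties. On input $z$ and $\omega\in\{0,1\}^{p(|z|)}$, the algorithm outputs a left vertex $u$, a right vertex $v$, both strings of length $p(|z|)$, and a map $\pi:\Lambda\to\Gamma$. A labeling $\sigma$ maps left vertices to $\Gamma$ and right vertices to $\Lambda$, and it satisfies $\omega$ if $\pi(\sigma(v))=\sigma(u)$. If $z\in L$, some labeling satisfies every $\omega$. If $z\notin L$, every labeling satisfies at most an $\eta$ fraction of the strings $\omega$.
\end{proposition}

\begin{lemma}\label{LemTest}
Fix $L\in\mathrm{NEXPTIME}$ and $k\ge2$. From $z$ one can compute in polynomial time a pattern system with $k^2$ parts and $D=\{0,1\}^{k^2}$ such that the following hold.
\begin{enumerate}
\item If $z\in L$, there is a distribution on tables under which each row is matched with probability at least $\kappa\coloneqq2^{-2k-2}$.
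\item If $z\notin L$, there is a distribution on rows such that each table matches the random row with probability at most $2^{2-k^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We write bits as $\pm1$. Put $\theta\coloneqq1/(2k^2)$, and apply Proposition \ref{ProLC} with $\eta\coloneqq4\theta\,2^{-2k^2}$. For a constant $H$ chosen below, let $\Gamma'\coloneqq\Gamma\times[H]$ and $\Lambda'\coloneqq\Lambda\times[H]$. Extend each $\pi$ by $\pi'(\lambda,m)\coloneqq(\pi(\lambda),m)$, and fix $o\in\Lambda'$.

\begin{description}
\item[Construction] Draw a uniform $\omega$, and let $u$ be its left vertex. Draw $\omega_1,\dots,\omega_k$ independently and uniformly among the strings with left vertex $u$. Let $(v_j,\pi_j)$ be the remaining output for $\omega_j$. Independently, for $i,j\in[k]$, draw uniform $f_i\in\{\pm1\}^{\Gamma'}$ and $g_j\in\{\pm1\}^{\Lambda'}$, and draw $\nu_{ij}\in\{\pm1\}^{\Lambda'}$ with independent coordinates, each equal to $-1$ with probability $\theta$. With pointwise products, put
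\begin{align*}
h_{ij}\coloneqq(f_i\circ\pi_j')\,g_j\,\nu_{ij}.
\end{align*}
The outcome defines a candidate row. Its parts are the pairs $(i,j)$, and in part $(i,j)$ it has the address $(v_j,h_{ij}(o)h_{ij})$ and the pattern bit $h_{ij}(o)$.

Call the outcome good if, for all $\gamma\in\Gamma$ and $\lambda_1,\dots,\lambda_k\in\Lambda$, at least $\kappa H$ indices $m\in[H]$ satisfy
\begin{align}\label{EqGood}
f_i(\gamma,m)=g_j(\lambda_j,m)=\nu_{ij}(\lambda_j,m)=1\quad\text{for all }i,j\in[k].
\end{align}
For fixed $\gamma,\lambda_1,\dots,\lambda_k$, these events are independent for different $m$, and each has probability $2^{-2k}(1-\theta)^{k^2}\ge2\kappa$. By the law of large numbers and a union bound, we can fix $H$, independently of $z$, such that the outcome is good with probability at least $1/2$.

The rows of our system are the candidate rows of the good outcomes. They are recognized in nondeterministic polynomial time: guess $\omega_1,\dots,\omega_k$ with a common left vertex, and guess the constant size data $f_i,g_j,\nu_{ij}$. No efficient sampling is needed.

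\item[Part 1] Let $\sigma$ satisfy every $\omega$. For $m\in[H]$, let the table $F_m$ have the value $h(\sigma(v),m)$ at the address $(v,h)$, in every part. It matches a candidate row iff $h_{ij}(\sigma(v_j),m)=1$ for all $i,j$. Since $\pi_j(\sigma(v_j))=\sigma(u)$, this follows from \eqref{EqGood} with $\gamma=\sigma(u)$ and $\lambda_j=\sigma(v_j)$. So a uniformly random $m$ works.

\item[Part 2] Let $F$ be a table, and put $G_{ij,v}(h)\coloneqq h(o)\,F((i,j),(v,h(o)h))$. These functions are odd, that is, $G_{ij,v}(-h)=-G_{ij,v}(h)$. The table matches the candidate row iff $G_{ij,v_j}(h_{ij})=1$ for all $i,j$. Without conditioning on goodness, this has probability
\begin{align}\label{EqExpand}
2^{-k^2}\sum_{S\subseteq[k]^2}e_S,\qquad\text{where }e_S\coloneqq\EE\prod_{(i,j)\in S}G_{ij,v_j}(h_{ij}).
\end{align}
We claim that $|e_S|\le2^{-k^2}$ for $S\ne\emptyset$. By symmetry assume $(1,1)\in S$, and abbreviate $v=v_1$, $\pi=\pi_1$ and $G_v=G_{11,v}$. Let $\xi$ consist of $u$, all $f_i$ with $i\ge2$, all $(v_j,\pi_j,g_j)$ with $j\ge2$, and all $\nu_{ij}$ other than $\nu_{11}$. Given $u$, the pair $(v,\pi)$ is independent of $\xi$.

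The product of the factors in $e_S$ with $j\ge2$ is a $\pm1$-valued function $U_\xi(f_1)$, which does not depend on $(v,\pi)$. The product of those with $j=1$ and $i\ge2$ is a $\pm1$-valued function $Q_{\xi,v,\pi}(g_1)$. For $\beta\subseteq\Lambda'$, let $\beta^\pi$ be the set of points of $\Gamma'$ with an odd number of $\pi'$-preimages in $\beta$. Expand $G_v$ in its Fourier series and average over $f_1,g_1,\nu_{11}$. This gives
\begin{align*}
e_S=\EE_{\xi,v,\pi}\sum_{\beta}\widehat G_v(\beta)\,\widehat U_\xi(\beta^\pi)\,\widehat Q_{\xi,v,\pi}(\beta)\,(1-2\theta)^{|\beta|}.
\end{align*}
Only sets $\beta$ of odd size contribute, because $G_v$ is odd, and for them $\beta^\pi\neq\emptyset$. We have $\sum_\beta\widehat Q_{\xi,v,\pi}(\beta)^2=1$ and $(1-2\theta)^{2|\beta|}\le e^{-4\theta|\beta|}\le1/(4\theta|\beta|)$. So the Cauchy--Schwarz inequality gives
\begin{align}\label{EqDecode}
4\theta\,e_S^2\le\EE_{\xi,v,\pi}\sum_{|\beta|\text{ odd}}\widehat G_v(\beta)^2\,\widehat U_\xi(\beta^\pi)^2/|\beta|.
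\end{align}

Define a random labeling, independently at each vertex. At a right vertex $v$, choose $\beta$ with probability $\widehat G_v(\beta)^2$, and then a uniform element of $\beta$. At a left vertex $u$, draw $\xi$ given $u$, choose $\alpha\subseteq\Gamma'$ with probability $\widehat U_\xi(\alpha)^2$, and then any element of $\alpha$ (any element of $\Gamma'$ if $\alpha$ is empty). In both cases the label is the first coordinate of the chosen element. If $\alpha=\beta^\pi$, the element chosen at $u$ has a preimage in $\beta$, which is chosen at $v$ with probability $1/|\beta|$. Hence the right side of \eqref{EqDecode} is at most the expected fraction of satisfied strings $\omega$, which is at most $\eta$. This proves the claim.

By \eqref{EqExpand}, $F$ matches the candidate row with probability at most $2^{1-k^2}$. Conditioning on a good outcome at most doubles this probability, and gives the required distribution on rows.\qedhere
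\end{description}
\end{proof}

\begin{theorem}\label{ThmGap}
For each fixed $0<\varepsilon<1/2$, it is NEXPTIME-hard to distinguish action models with $\mu(\cA)\le\|\cA\|^\varepsilon$ from those with $\mu(\cA)\ge\|\cA\|^{1-\varepsilon}$. This holds with one label and preconditions of depth one.
\end{theorem}
\begin{proof}
Fix $L\in\mathrm{NEXPTIME}$, and choose $k\geq 2$ with $(2k+3)/k^2\le\varepsilon$ and $(k^2-2)/(k^2+1)\ge1-\varepsilon$. Let $\cS$ be the product of $d$ copies of the system of Lemma \ref{LemTest}. It has $dk^2$ parts and all $2^{dk^2}$ patterns, and its rows are the concatenations of $d$ rows. Each of its formulas $\Pi_b$ is a conjunction of $d$ formulas on disjoint propositions. A table of $\cS$ is a $d$-tuple of tables of the original system.

There is a constant $C$, independent of $z$ and $d$, such that for $n\ge\max(|z|,2)$ the original system has at most $2^{n^C}$ rows and
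\begin{align*}
2^{dk^2}\le\|\cA_\cS\|\le2^{dk^2}(nd)^C.
\end{align*}
Take $d\coloneqq(C+1)\lceil\log_2n\rceil$, with $n\coloneqq|z|+n_0$ for a constant $n_0$ so large that $(nd)^C\le2^d$ and $dn^C+2\le2^d$. Then $\cA_\cS$ is computed in polynomial time, and $\|\cA_\cS\|\le2^{d(k^2+1)}$.

Let $z\in L$. A tuple of $d$ independent random tables matches any given row with probability at least $\kappa^d$. If we draw $\kappa^{-d}dn^C$ such tuples independently, the expected number of unmatched rows is at most $2^{dn^C}e^{-dn^C}<1$. So a cover of at most that size exists, and Lemma \ref{LemCover} gives
\begin{align*}
\mu(\cA_\cS)\le2^{(2k+2)d}dn^C+1\le2^{(2k+3)d}\le\|\cA_\cS\|^\varepsilon.
\end{align*}

Let $z\notin L$. Under the product distribution on rows, each table matches with probability at most $2^{(2-k^2)d}$. Hence
\[
\mu(\cA_\cS)\ge\cov(\cS)\ge2^{(k^2-2)d}\ge\|\cA_\cS\|^{1-\varepsilon}.\qedhere
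\]
\end{proof}

\begin{corollary}
For each fixed $\varepsilon>0$, no polynomial time algorithm approximates $\mu(\cA)$ within the factor $\|\cA\|^{1-\varepsilon}$. No exponential time algorithm does so unless $\mathrm{EXPTIME}=\mathrm{NEXPTIME}$.
\end{corollary}
\begin{proof}
We may assume $\varepsilon<1$. Apply Theorem \ref{ThmGap} with $\varepsilon/3$, and recall that $\mathrm P\ne\mathrm{NEXPTIME}$.
\end{proof}

\begin{remark}
Theorem \ref{ThmGap} also holds for inputs with one actual event. Add to $\cA_\cS$ an event with precondition $\top$ and arrows to all old events, and make it the only actual event. In the upper bound of Lemma \ref{LemCover}, do the same to $\cB$ and relate the two new events at every world. In the lower bound, add a world whose successors are all the rows. Zig0 and Zig then relate $b$ to some event at each row with pattern $b$, as before. So $\mu$ lies between $\cov(\cS)$ and $\cov(\cS)+2$, and the estimates above still apply.
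\end{remark}

\section{The size of the preconditions after minimization}\label{SecSize}

Theorem \ref{ThmAtoms} bounds the preconditions of a minimal model by a single exponential. We now ask for a polynomial bound, when repeated subformulas are stored only once. We use the easy witness lemma \cite{IKW}, in the form given in \cite{Wil}. It says that if $\mathrm{NEXPTIME}\subseteq\mathrm{P/poly}$, then for every exponential time verifier, each input with an accepted witness has an accepted witness which is the truth table of a circuit of polynomial size.

\begin{theorem}\label{ThmSize}
The following are equivalent.
\begin{enumerate}
\item There is a polynomial $p$ such that every $\cA$ is equivalent to an action model with $\mu(\cA)$ events whose preconditions have at most $p(\|\cA\|)$ distinct subformulas.
\item $\mathrm{NEXPTIME}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{theorem}
\begin{proof}
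Assume 2. Consider the verifier which, on input $(\cA,K)$ with $K\le|E^\cA|$, reads from its witness one bit for each pair $(y,s)$ with $y\in[K]$ and $s\subseteq\Sigma$. It lets $\Pre(y)$ be the disjunction of the $\widehat s$ over the atoms whose bit is $1$. It then tries all frames on $[K]$, and tests equivalence with $\cA$ as in Corollary \ref{CorUpper}. For $K=\mu(\cA)$ some witness is accepted, by Theorem \ref{ThmAtoms}. So an accepted witness is computed by a circuit of polynomial size, whose inputs are $y$ and the characteristic vector of $s$. Fix $y$ and substitute the formulas of $\Sigma$ for the remaining inputs. The result is logically equivalent to $\Pre(y)$ and has polynomially many distinct subformulas. This proves 1.

Assume 1, and let $G$ be a $3$-colorable succinct graph. Apply 1 to the model $\cA_\cS$ of Theorem \ref{ThmMain} with $K=3$, obtaining a model $\cB$ with at most three events. At a world without successors all formulas $\lozenge_a\phi$ are false. So the tables \eqref{EqTable} of $\cB$ are computed by circuits of polynomial size. By the proof of Theorem \ref{ThmMain}, sending $v$ to the unique $y$ with $F_y(1,v)=1$ is a proper coloring. Thus
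\begin{quote}
$(*)$ every $3$-colorable succinct graph has a proper $3$-coloring computed by a circuit of polynomial size.
\end{quote}
Trying all these circuits decides succinct $3$-colorability in exponential time. Hence $\mathrm{NEXPTIME}=\mathrm{EXPTIME}$.

Now let $L\in\mathrm{EXPTIME}$. The computation tableaux of a deterministic machine for $L$, on all inputs of length $n$, together form a Boolean circuit with constant inputs. Its gates have names of length polynomial in $n$, and their types and wires are computable in polynomial time. For each $z\in\{0,1\}^n$ it has a gate $g_z$, computable from $z$, which is true iff $z\in L$. Express each gate by a constant number of clauses with three literals, and apply the standard reduction to $3$-colorability \cite{GJS}. It uses one triangle to fix the colors ``true'', ``false'' and ``neutral'', and a fixed gadget for each variable and each clause. The resulting graph has a succinct description of size polynomial in $n$. It is $3$-colorable, and in every proper $3$-coloring the vertex of $g_z$ has the color ``true'' iff $z\in L$. By $(*)$, $L\in\mathrm{P/poly}$. This proves 2.
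\end{proof}

\section{Conclusion and Discussion}\label{SecConc}

For finite action models with basic modal preconditions, over all Kripke models, the equivalence is EXPTIME-complete and the minimization of the event space is NEXPTIME-complete. Minimization has a sharp threshold between two and three events, and its approximation is hard up to nearly the trivial factor. The EXPTIME and NEXPTIME lower bounds need only one label and depth one. They rest on the fact that a precondition of depth one can pass an arbitrary bit string from a world to its successors.

By Theorem \ref{ThmSize}, the growth of preconditions noticed in \cite{Li} is unavoidable unless $\mathrm{NEXPTIME}\subseteq\mathrm{P/poly}$. Conversely, an unconditional superpolynomial lower bound on their number of distinct subformulas would prove that NEXPTIME has no polynomial size circuits.

Our reductions use Kripke models which are neither reflexive nor transitive. We have not determined the complexity of the two problems when the equivalence is required only over epistemic or doxastic models, such as those of S5 or KD45.

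\end{document}
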